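\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{algorithm,algpseudocode,enumitem,hyperref}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\title{A short convergence proof for an augmented Lagrangian algorithm
with linear and nonlinear constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Borie, Bastin and Dellacherie recently proved the global convergence
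of an augmented Lagrangian method whose subproblems are solved by trust-region
steps along nested faces of a polyhedron. We give a short, self-contained proof
of their result for the same algorithm and hypotheses, including the termination
of the inner solver and the error bounds on the multipliers. The main difficulty
is to show that enough descent remains when several bounds are released together
and some are then fixed again. We replace the original argument, based on Gram
matrices, compactness and backward induction, by two elementary inequalities
that give an explicit constant. For the outer iterations, one telescoping sum
replaces both the classical lemma on the growth of the multipliers and the
distinction between bounded and unbounded penalty parameters.
\end{abstract}

\noindent\textbf{Keywords:} augmented Lagrangian method, trust-region method,
active sets, global convergence.

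\section{Introduction}

This paper concerns the convergence of a method for the problem
\begin{equation}\label{pb}
\min_{x\in\Omega}\ f(x)=\tfrac12\|r(x)\|^2\quad\text{s.t.}\quad c(x)=0,
\qquad \Omega=\{x\in\RR^n\mid Ax=b,\ l\le x\le u\}.
\end{equation}
Here $r\colon\RR^n\to\RR^{n_r}$ and $c\colon\RR^n\to\RR^{n_c}$ are smooth, $A$
has $m<n$ rows, and infinite entries are allowed in $l$ and $u$. With
$\calL(x,\lambda)=f(x)+\inner{\lambda}{c(x)}$, a point $x_*\in\Omega$ is
first-order critical, with multipliers $\lambda_*$, if $c(x_*)=0$ and
$-\nabla_x\calL(x_*,\lambda_*)$ belongs to the normal cone of $\Omega$ at $x_*$.

Augmented Lagrangian (AL) methods penalize $c$ and keep $\Omega$ in their
subproblems. The updating scheme studied here was introduced by Conn, Gould and
Toint~\cite{cgt91} for boxes and extended to polyhedra in~\cite{cgst96}. Its
analysis treats bounded and unbounded penalty parameters separately. The second
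case relies on a lemma stating that the multipliers grow more slowly than the
penalty parameter~\cite[Lemma~14.4.1]{cgt00}. Later work keeps this pattern: the
lemma is invoked in~\cite[Lemma~3.5]{fs03}, and its conclusion is a hypothesis of
the general framework of~\cite[Assumption~4.1]{do26}.

The subproblem solver is left unspecified in~\cite{cgst96}. Borie, Bastin and
Dellacherie~\cite{bbd} supply one that projects onto subspaces only, and prove
that the complete method, called TRAULLS, converges globally
\cite[Theorem~9, with Theorem~5 and Lemma~10]{bbd}. Their solver releases all the
nearly active bounds whose multipliers have the wrong sign, and then repeatedly
fixes again those that obstruct the projected gradient direction. The hardest
step of their analysis~\cite[Lemma~3]{bbd} shows that the final direction is not
too short. Its proof expresses the procedure through Gram matrices of projected
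normals, fixes a chain of working sets, extracts a limit of hypothetical
counterexamples, and reaches a contradiction by induction backwards along the
chain. We know of no other proof of this estimate.

We reprove the whole convergence result using only linear algebra, calculus and
basic facts on polyhedra. There are two main simplifications.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item We store the reduced gradient and the bound multipliers in one vector, the
analogue of the reduced costs of linear programming. Each trial direction is
bounded below and above by two consecutive truncations of this vector, and
chaining the bounds proves the estimate above (Lemma~\ref{lem:direction}). The
same vector links the inner stopping test to the outer one.
\item We show that the outer updates alone make the constraint violations
summable, once these are scaled by the multiplier estimates
(Lemma~\ref{lem:sum}). Feasibility of limit points then requires neither the
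growth lemma nor the two cases.
\end{enumerate}
The order of the steps is that of~\cite{bbd}, and the other ingredients are
known arguments, which we write out in compact form. The Cauchy estimate is the
usual one~\cite[Section~6.3]{cgt00}. The lower bound on the product of the radius
and the Hessian norm follows Powell~\cite{powell84}, and we obtain it through the
step length as in~\cite[Theorem~2.2]{rb26}. The comparison with least-squares
multipliers comes from~\cite{cgt91,cgst96}. The summation in Lemma~\ref{lem:sum}
is the standard one for almost decreasing sequences; see~\cite{rs71}.

As for notation, $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces,
$e_i$ is the $i$-th coordinate vector, and $C(x)$ is the Jacobian of $c$. For
$W\subseteq\{1,\dots,n\}$, the operator $Z_W$ sets to zero the components indexed
by $W$, and $P_W$ is the orthogonal projector onto
\[
T_W=\{d\in\RR^n\mid Ad=0,\ d_i=0\text{ for } i\in W\}.
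\]
Outer iterations are numbered by $K$ and inner ones by $k$.

Section~\ref{sec:algorithm} describes the method, and
Section~\ref{sec:convergence} proves its convergence, first for the inner
iterations and then for the outer ones.

\section{The algorithm}\label{sec:algorithm}

The method below is that of~\cite{bbd}, in notation suited to our proof.

\subsection{Augmented Lagrangian framework}\label{subsec:framework}

For $x\in\Omega$ and $\eps\ge0$, the $\eps$-active lower and upper bounds are
indexed by
\[
\calA^-_\eps(x)=\{i\mid x_i-l_i\le\eps\},\qquad
\calA^+_\eps(x)=\{i\mid u_i-x_i\le\eps\},
\]
and $\calA_\eps(x)$ is the union of these sets. Let $\calN_\eps(x)$ be the
polyhedral cone generated by the range of $A^\top$, the vectors $-e_i$ for
$i\in\calA^-_\eps(x)$, and the vectors $e_i$ for $i\in\calA^+_\eps(x)$. Then
$\calN_0(x)$ is the normal cone of $\Omega$ at $x$. We call an index set $S$
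\emph{regular} if the rows of $A$ and the vectors $e_i$, $i\in S$, form a
linearly independent family.

\begin{assumption}\label{as:smooth}
The maps $r$ and $c$ are of class $C^2$, and $\Omega\neq\emptyset$.
\end{assumption}
\begin{assumption}\label{as:regular}
The set $\calA_0(x)$ is regular at each $x\in\Omega$.
\end{assumption}

A threshold $\eps>0$ is \emph{admissible} if $\calA_\eps(x)$ is regular at each
$x\in\Omega$. Smaller thresholds are then admissible too. Admissibility is one of
the properties required of the thresholds $\eps\le\bar\eps$ in~\cite{bbd}, and it
is the only one we use.

\begin{lemma}\label{lem:threshold}
Under Assumption~\ref{as:regular}, every small enough $\eps>0$ is admissible.
\end{lemma}
\begin{proof}
Take index sets $S^-$ and $S^+$ whose union is not regular. The pairs $(x,\eps)$
with $x\in\Omega$, $\eps\ge0$ and $S^\pm\subseteq\calA^\pm_\eps(x)$ form a
polyhedron, possibly empty. Its projection onto the $\eps$-axis is closed and does
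not contain $0$, so it misses a neighborhood of $0$. There are finitely many
choices of $S^-$ and $S^+$.
\end{proof}

The AL is $\Phi(x,\lambda,\mu)=\calL(x,\lambda)+\frac\mu2\|c(x)\|^2$. At outer
iteration $K$, we write
\[
\bar\lambda_K=\lambda_K+\mu_Kc(x_K),\qquad
\nabla\Phi_K=\nabla_x\Phi(x_K,\lambda_K,\mu_K)=\nabla_x\calL(x_K,\bar\lambda_K).
\]
Given a tolerance $\omega_K$ and $\eps_K=\min(\eps_{\max},\omega_K)$, the
criticality test of~\cite{cgst96,bbd} is
\begin{equation}\label{test:cone}
\dist\big(-\nabla\Phi_K,\calN_{\eps_K}(x_K)\big)\le\omega_K.
\end{equation}
These references write the left-hand side as the norm of a projection onto the
polar cone, which is the same quantity by Moreau's decomposition.

The solver uses a cheaper test. If $S$ is regular, each $v\in\RR^n$ can be
written in exactly one way as $v=P_Sv+A^\top\xi+\sum_{i\in S}\theta_ie_i$. We
define the linear map $R_Sv=v-A^\top\xi$, which satisfies
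\begin{equation}\label{eq:R}
R_SA^\top=0,\qquad R_Se_i=e_i\quad(i\in S).
\end{equation}
Let $\eps$ be admissible, let $g$ be a gradient at $x\in\Omega$, and set
\begin{equation}\label{eq:y}
\begin{gathered}
S=\calA_\eps(x),\qquad y=R_Sg,\\
W_0=\{i\in\calA^-_\eps(x)\mid y_i\ge0\}\cup\{i\in\calA^+_\eps(x)\mid y_i\le0\}.
\end{gathered}
\end{equation}
Outside $S$, the vector $y$ agrees with the reduced gradient $P_Sg$. On $S$, it
consists of the least-squares bound multipliers $\theta_i$, and $W_0$ indexes
those of the correct sign. The criticality measure of~\cite{bbd} is the largest
absolute value of a component of the reduced gradient or of a multiplier of the
wrong sign, that is,
\[
\pi_\eps(x,g)=\|Z_{W_0}y\|_\infty.
\]
The corresponding test, for an admissible $\eps_{\max}$, is
\begin{equation}\label{test:pi}
\pi_{\eps_K}(x_K,\nabla\Phi_K)\le\omega_K.
\end{equation}
By the definition of $W_0$, the vector
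$Z_{W_0}y-g=-A^\top\xi-\sum_{i\in W_0}y_ie_i$ lies in $\calN_\eps(x)$. This gives
the one inequality of~\cite[Lemma~10]{bbd} that convergence requires:
\begin{equation}\label{eq:certificate}
\dist\big(-g,\calN_\eps(x)\big)\le\|Z_{W_0}y\|\le\sqrt n\,\pi_\eps(x,g).
\end{equation}

Algorithm~\ref{algo} lists the outer updates. We omit the final stopping test,
which only truncates the sequence of iterates.

\begin{algorithm}[ht]
\caption{Outer iterations}\label{algo}
\begin{algorithmic}[1]
\Require $\lambda_0$, $\mu_0>1$, $\tau>1$, and positive
$\omega,\eta,\kappa_\omega,\kappa_\eta,\beta_\omega,\beta_\eta,\eps_{\max}$
\State $\omega_0\gets\omega\mu_0^{-\kappa_\omega}$,\quad
       $\eta_0\gets\eta\mu_0^{-\kappa_\eta}$
\For{$K=0,1,2,\dots$}
  \State Find $x_K\in\Omega$ that passes test~\eqref{test:cone} or
         test~\eqref{test:pi}
  \If{$\|c(x_K)\|\le\eta_K$} \Comment{multiplier update}
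    \State $\lambda_{K+1}\gets\bar\lambda_K$,\quad $\mu_{K+1}\gets\mu_K$
    \State $\omega_{K+1}\gets\omega_K\mu_{K+1}^{-\beta_\omega}$,\quad
           $\eta_{K+1}\gets\eta_K\mu_{K+1}^{-\beta_\eta}$
  \Else \Comment{penalty update}
    \State $\lambda_{K+1}\gets\lambda_K$,\quad $\mu_{K+1}\gets\tau\mu_K$
    \State $\omega_{K+1}\gets\omega\mu_{K+1}^{-\kappa_\omega}$,\quad
           $\eta_{K+1}\gets\eta\mu_{K+1}^{-\kappa_\eta}$
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Inner minimization process}\label{subsec:inner}

The point $x_K$ is found by applying a trust-region method to
$\varphi=\Phi(\cdot,\lambda_K,\mu_K)$, with $\eps=\eps_K$,
until~\eqref{test:pi} holds. The method starts from a point $x_0\in\Omega$ and a
radius $\Delta_0>0$. At the inner iterate $x_k$, let $g_k=\nabla\varphi(x_k)$, let
$H_k$ be a symmetric matrix, and define
\[
q_k(s)=\inner{g_k}{s}+\tfrac12\inner{s}{H_ks},\qquad
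\calD_k=\{s\mid x_k+s\in\Omega,\ \|s\|_\infty\le\Delta_k\}.
\]
The structured quasi-Newton formulas that produce $H_k$ in~\cite{bbd} play no
part in the analysis. If $\pi_\eps(x_k,g_k)=0$, there is nothing left to do.
Otherwise, a step $s_k\in\calD_k$ is computed as in Section~\ref{subsec:step}; we
shall see that $q_k(s_k)<0$. For a constant $\bar\rho\in(0,1)$, the step is
accepted if
\[
\varphi(x_k)-\varphi(x_k+s_k)\ge-\bar\rho\,q_k(s_k).
\]
In that case, $x_{k+1}=x_k+s_k$ and $\Delta_{k+1}\ge\Delta_k$. After a rejection,
\begin{equation}\label{eq:reject}
x_{k+1}=x_k,\qquad H_{k+1}=H_k,\qquad
\gamma\|s_k\|_\infty\le\Delta_{k+1}\le\alpha\Delta_k,
\end{equation}
with constants $\gamma,\alpha\in(0,1)$. The rule analyzed
in~\cite[Theorem~5]{bbd} has this form. It never reduces the radius after an
acceptance, and after a rejection it takes $\alpha_1\|s_k\|_\infty$ or
$\min(\alpha_1\|s_k\|_\infty,\gamma_1\Delta_k)$, so that $\alpha=\alpha_1$ and
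$\gamma=\min(\alpha_1,\gamma_1)$.

\subsection{Step computation}\label{subsec:step}

We drop the index $k$ and use the notation~\eqref{eq:y}. At first, only the
variables of $W_0$ are fixed. Those that the steepest descent direction would
move towards an $\eps$-active bound are then fixed as well: for $j=0,1,\dots$,
\begin{equation}\label{eq:refix}
\begin{gathered}
p_j=P_{W_j}g,\\
W_{j+1}=W_j\cup\{i\in\calA^-_\eps(x)\mid (p_j)_i>0\}
           \cup\{i\in\calA^+_\eps(x)\mid (p_j)_i<0\}.
\end{gathered}
\end{equation}
The released sets $F_j$ of~\cite{bbd} are the complements $S\setminus W_j$. Let
$J\le n$ be the first index with $W_{J+1}=W_J$, and put $z=p_J$. Since $z$
vanishes on $W_J=W_{J+1}$,
\begin{equation}\label{eq:inward}
z_i\le0\ \text{ for } i\in\calA^-_\eps(x),\qquad
z_i\ge0\ \text{ for } i\in\calA^+_\eps(x).
\end{equation}

The Cauchy path leaves $s=0$ with working set $W=W_J$ and velocity $-P_Wg=-z$.
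Whenever it is about to leave $\calD$, the blocking indices are added to $W$ and
the velocity $-P_Wg$ is recomputed. As $\calD$ is bounded, the path comes to rest
after at most $n$ such changes. The Cauchy step $s^C$ is the first point at which
the right derivative of $q$ along the path is nonnegative. The final step may be
any $s\in\calD$ with $q(s)\le q(s^C)$, such as the one computed by conjugate
gradients in~\cite{bbd}.

\section{Convergence analysis}\label{sec:convergence}

\subsection{Global convergence of the inner minimization}

In this subsection, $\eps$ is a fixed admissible threshold. Let
\[
\chi=\max\{\|R_S\|\mid S\text{ regular}\}.
\]
This number depends only on $A$, and $\chi\ge1$ because each $R_S$ is a nonzero
projector. It is a condition number of the kind studied in~\cite{stewart89}. The
next lemma shows that each round of~\eqref{eq:refix} costs at most a factor
$\chi$.

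\begin{lemma}\label{lem:direction}
For all $x\in\Omega$ and $g\in\RR^n$, we have
$\pi_\eps(x,g)\le\chi^{n+1}\|z\|$.
\end{lemma}
\begin{proof}
We claim that, for $0\le j\le J$,
\begin{equation}\label{eq:sandwich}
\chi^{-1}\|Z_{W_j}y\|\ \le\ \|p_j\|\ \le\ \|Z_{W_{j+1}}y\|.
\end{equation}
The vector $g-p_j$ is orthogonal to $T_{W_j}$, so it is a combination of the rows
of $A$ and of the $e_i$ with $i\in W_j\subseteq S$. By~\eqref{eq:R}, its image
$y-R_Sp_j$ under $R_S$ vanishes outside $W_j$. Hence $Z_{W_j}y=Z_{W_j}R_Sp_j$,
which gives the left inequality.

The product $y_i(p_j)_i$ is zero for $i\in W_j$. It is negative for
$i\in W_{j+1}\setminus W_j$, by~\eqref{eq:y} and~\eqref{eq:refix}, since such an
index is not in $W_0$. As $g-y$ lies in the range of $A^\top$ and $Ap_j=0$,
\[
\|p_j\|^2=\inner{g}{p_j}=\inner{y}{p_j}\le\inner{Z_{W_{j+1}}y}{p_j}
\le\|Z_{W_{j+1}}y\|\,\|p_j\|,
\]
which gives the right inequality. Chaining~\eqref{eq:sandwich}, we obtain
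\[
\pi_\eps(x,g)\le\|Z_{W_0}y\|\le\chi^J\|Z_{W_J}y\|\le\chi^{J+1}\|z\|
\le\chi^{n+1}\|z\|.\qedhere
\]
\end{proof}

Let $z_k$ denote the vector $z$ of iteration $k$, and let
$b_k=1+\max_{i\le k}\|H_i\|$.

\begin{lemma}\label{lem:cauchy}
Every step satisfies
$-q_k(s_k)\ge\frac12\|z_k\|\min\big(\eps,\Delta_k,\|z_k\|/b_k\big)$.
\end{lemma}
\begin{proof}
Since $q_k(s_k)\le0$, we may suppose that $z_k\ne0$. Put $d=-z_k/\|z_k\|$, call
$\hat t$ the minimum in the statement, and let $0\le t\le\hat t$. The step $td$
satisfies $A(td)=0$ and moves each variable by at most $\min(\eps,\Delta_k)$.
By~\eqref{eq:inward}, it moves none towards an $\eps$-active bound. It therefore
lies in $\calD_k$, on the first segment of the path. Moreover, the derivative of
$q_k(td)$ is at most $-\|z_k\|+t\|H_k\|<0$. The Cauchy step thus does not occur
before $\hat td$, and
\[
q_k(s_k)\le q_k(s_k^C)\le q_k(\hat td)
\le-\hat t\|z_k\|+\tfrac12\hat t^2b_k\le-\tfrac12\hat t\|z_k\|.\qedhere
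\]
\end{proof}

The next two hypotheses are Assumptions~5 and~6 of~\cite{bbd}.

\begin{assumption}\label{as:level}
The level set $\calX=\{x\in\Omega\mid\varphi(x)\le\varphi(x_0)\}$ is compact.
\end{assumption}
\begin{assumption}\label{as:growth}
If the inner sequence is infinite, then
$b_k\big(\varphi(x_k)-\varphi(x_{k+1})\big)\to0$.
\end{assumption}

\begin{theorem}\label{thm:inner}
Let Assumptions~\ref{as:smooth}, \ref{as:level} and~\ref{as:growth} hold, and let
$\eps$ be admissible. Every infinite sequence of inner iterates satisfies
$\liminf_k\pi_\eps(x_k,g_k)=0$. In particular, any positive tolerance on
$\pi_\eps$ is reached in finitely many steps.
\end{theorem}
\begin{proof}
Suppose not. By Lemma~\ref{lem:direction}, there are $k_0$ and
$0<\zeta\le\min(1,\eps)$ such that $\|z_k\|\ge\zeta$ for $k\ge k_0$. We consider
only these $k$, and set $\delta_k=b_k\Delta_k$ and
$\sigma_k=b_k\|s_k\|_\infty\le\delta_k$. Since $b_k\ge1$, Lemma~\ref{lem:cauchy}
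gives
\begin{equation}\label{eq:scaled}
-b_kq_k(s_k)\ge\tfrac12\zeta\min(\zeta,\delta_k).
\end{equation}
The iterates stay in $\calX$, and $\nabla^2\varphi$ is bounded on
$\calX+[-1,1]^n$. By Taylor's formula, there is $L>0$ such that
\[
E_k:=\varphi(x_k+s_k)-\varphi(x_k)-q_k(s_k)\le Lb_k\|s_k\|_\infty^2
\qquad\text{if }\|s_k\|_\infty\le1.
\]
If $s_k$ is rejected and $\sigma_k\le\zeta$, then $\|s_k\|_\infty\le1$ and
\[
\tfrac12(1-\bar\rho)\zeta\sigma_k\le-(1-\bar\rho)b_kq_k(s_k)<b_kE_k
\le L\sigma_k^2.
\]
Every rejected step therefore has
$\sigma_k\ge\sigma:=\min\big(\zeta,(1-\bar\rho)\zeta/(2L)\big)$, and so
$\delta_{k+1}\ge\gamma\sigma$ by~\eqref{eq:reject}. Every accepted step has
$\delta_{k+1}\ge\delta_k$. Hence
$\delta_k\ge\delta:=\min(\delta_{k_0},\gamma\sigma)>0$ throughout.

By~\eqref{eq:scaled}, each accepted step now satisfies
$b_k(\varphi(x_k)-\varphi(x_{k+1}))\ge\frac12\bar\rho\,\zeta\min(\zeta,\delta)$,
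so Assumption~\ref{as:growth} allows only finitely many of them. Then
\eqref{eq:reject} gives $\delta_{k+1}\le\alpha\delta_k$ for all large $k$, which
contradicts $\delta_k\ge\delta$.
\end{proof}

\subsection{Global convergence of the algorithm}

The following lemma depends only on the update rules, and not on how the points
$x_K$ are chosen. Like the growth lemma of~\cite{cgt91} that it replaces, it
rests on the geometric decay of the tolerances.

\begin{lemma}\label{lem:sum}
In every infinite run of Algorithm~\ref{algo},
\[
\sum_K\omega_K<\infty\qquad\text{and}\qquad
\sum_K\frac{\|c(x_K)\|}{1+\|\bar\lambda_K\|}<\infty.
\]
\end{lemma}
\begin{proof}
Let $i$ count the penalty updates before iteration $K$, and let $j$ count the
multiplier updates since the last of them, or since the start if $i=0$. Then
$\mu_K=\tau^i\mu_0$ and
\[
\eta_K=\eta\mu_K^{-\kappa_\eta-j\beta_\eta}
\le\eta\,\tau^{-i\kappa_\eta}\mu_0^{-j\beta_\eta}.
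\]
Distinct iterations have distinct pairs $(i,j)$, so $\sum_K\eta_K<\infty$. In the
same way, $\sum_K\omega_K<\infty$.

Let $\calP$ be the set of iterations that end with a penalty update, and put
$\nu_K=(1+\|\lambda_K\|)/\mu_K$. We have $\nu_{K+1}=\nu_K/\tau$ for $K\in\calP$,
and $\nu_{K+1}\le\nu_K+\eta_K$ otherwise. The total decrease of a positive
sequence is at most its initial value plus its total increase, so
\[
(1-1/\tau)\sum_{K\in\calP}\nu_K\le\nu_0+\sum_K\eta_K<\infty.
\]
The result follows, since $\|c(x_K)\|\le\eta_K$ for $K\notin\calP$, while
\[
\|c(x_K)\|=\|\bar\lambda_K-\lambda_K\|/\mu_K\le\nu_K(1+\|\bar\lambda_K\|)
\qquad\text{for }K\in\calP.\qedhere
\]
\end{proof}

Let $x_*\in\Omega$ be a limit point of the outer iterates. One exists if these
are bounded, as is assumed in~\cite{bbd}. Write $P_*=P_{\calA_0(x_*)}$. We need a
constraint qualification at this point only.

\begin{assumption}\label{as:cq}
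The matrix $C(x_*)P_*$ has rank $n_c$.
\end{assumption}

Wherever $C(x)P_*$ has rank $n_c$, we define
\[
M(x)=\big(C(x)P_*C(x)^\top\big)^{-1}C(x)P_*,\qquad
\lambda(x)=-M(x)\nabla f(x).
\]
If the columns of $N_*$ form an orthonormal basis of $T_{\calA_0(x_*)}$, then
$P_*=N_*N_*^\top$. Thus Assumption~\ref{as:cq} is the rank condition on
$C(x_*)N_*$ in~\cite{bbd}, and $\lambda(x)$ is the least-squares multiplier used
there.

Part~(ii) of the next theorem contains~\cite[Theorem~9]{bbd}, and part~(i) shows
that it applies to the complete method.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:smooth} hold.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Suppose that $\eps_{\max}$ is admissible, which under
Assumption~\ref{as:regular} is true of all small enough values, and that each
subproblem satisfies Assumptions~\ref{as:level} and~\ref{as:growth}. Then each
inner minimization ends after finitely many steps at a point
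satisfying~\eqref{test:pi}.
\item Consider an infinite run of Algorithm~\ref{algo}, with either test and any
inner solver. Let a subsequence $(x_K)_{K\in\calK}$ converge to a point $x_*$
satisfying Assumption~\ref{as:cq}, and put $\lambda_*=\lambda(x_*)$. Then $x_*$
is first-order critical for~\eqref{pb} with multipliers $\lambda_*$, and both
$\bar\lambda_K$ and $\lambda(x_K)$ tend to $\lambda_*$ along $\calK$. Moreover,
for some $\kappa_2,\kappa_3>0$ and all $K\in\calK$,
\begin{align}
\|\lambda(x_K)-\lambda_*\|&\le\kappa_3\|x_K-x_*\|
\quad\text{whenever $\lambda(x_K)$ is defined},\label{eq:b1}\\
\|\bar\lambda_K-\lambda_*\|&\le\kappa_2\omega_K+\kappa_3\|x_K-x_*\|,
\label{eq:b2}\\
\mu_K\|c(x_K)\|&\le\kappa_2\omega_K+\kappa_3\|x_K-x_*\|
+\|\lambda_K-\lambda_*\|.\label{eq:b3}
\end{align}
\end{enumerate}
\end{theorem}
\begin{proof}
Part~(i) follows from Lemma~\ref{lem:threshold} and Theorem~\ref{thm:inner},
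because $\omega_K>0$ and $0<\eps_K\le\eps_{\max}$.

For part~(ii), Lemma~\ref{lem:sum} gives $\eps_K\le\omega_K\to0$. A bound that is
inactive at $x_*$ is therefore not $\eps_K$-active at $x_K$ for large
$K\in\calK$, so that $\calN_{\eps_K}(x_K)\subseteq\calN_0(x_*)$. For these $K$,
either test provides, in view of~\eqref{eq:certificate}, a vector $h_K$ with
\begin{equation}\label{eq:inclusion}
h_K-\nabla f(x_K)-C(x_K)^\top\bar\lambda_K\in\calN_0(x_*),\qquad
\|h_K\|\le\sqrt n\,\omega_K.
\end{equation}
By Assumptions~\ref{as:smooth} and~\ref{as:cq}, the maps $M(\cdot)$ and
$\lambda(\cdot)$ are defined and of class $C^1$ near $x_*$. We have
$M(x)C(x)^\top=I$, and $M(x)$ vanishes on $\calN_0(x_*)$ because $P_*$ does.
Multiplying~\eqref{eq:inclusion} by $M(x_K)$ thus yields
\[
\bar\lambda_K=\lambda(x_K)+M(x_K)h_K.
\]
As $M$ is bounded and $\lambda(\cdot)$ is Lipschitz near $x_*$, we
obtain~\eqref{eq:b1} and~\eqref{eq:b2} for large $K\in\calK$. Enlarging the
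constants covers the finitely many other indices, since $\omega_K>0$
and~\eqref{eq:b1} is trivial when $x_K=x_*$. Inequality~\eqref{eq:b3} follows
from~\eqref{eq:b2} and $\mu_Kc(x_K)=\bar\lambda_K-\lambda_K$.

In particular, $\lambda(x_K)$ and $\bar\lambda_K$ tend to $\lambda_*$ along
$\calK$. Lemma~\ref{lem:sum} then gives $c(x_*)=0$. Finally, the cone
$\calN_0(x_*)$ is closed, so passing to the limit in~\eqref{eq:inclusion} gives
$-\nabla_x\calL(x_*,\lambda_*)\in\calN_0(x_*)$.
\end{proof}

\section*{Conclusion}

Beyond standard trust-region and multiplier estimates, the convergence of the
method of~\cite{bbd} rests on two facts: the two-sided
bound~\eqref{eq:sandwich} and the summability in Lemma~\ref{lem:sum}. The
least-squares form of $f$ was never used, so the proof applies to any $C^2$
objective. The constant $\chi^{n+1}$ of Lemma~\ref{lem:direction} equals one when
$\Omega$ is a box. We do not claim that it is sharp for other polyhedra, and
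improving it would be useful for a complexity analysis of the inner solver.

\end{document}
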